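# A SHORT CONVERGENCE PROOF FOR NETWORK RELAXATION WITH STRICTLY CONVEX ARC COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Bertsekas, Hosein and Tseng for dual Gauss-Seidel relaxation, under its original hypotheses. The network flow problem is feasible, the arc costs are strictly convex and lower semicontinuous with real valued conjugates, and every node is relaxed infinitely often. One monotone function shows that the flows converge, and their feasibility and optimality follow by taking limits. Convergence of the prices requires, as before, a dual optimal solution and a restriction on the steps. For convex arc costs that are subdifferentiable throughout their domains, we also shorten the proof that the same authors' second method makes finitely many dual descent steps when $\varepsilon>0$.

**Key words.** network flow, dual coordinate descent, Fenchel inequality, Bregman distance

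## 1. Introduction.

Let $N$ and $A$ be the node and arc sets of a finite directed graph. Its incidence matrix $E$ has entry $e_{ij}$ equal to $1$ if arc $j$ leaves node $i$, to $-1$ if it enters $i$, and to $0$ otherwise. Given arc costs $f_j:R\to(-\infty,+\infty]$, the problem is

$$\text{minimize}\quad f(x)=\sum_{j\in A}f_j(x_j)\qquad\text{subject to}\quad Ex=0. \tag{1}$$

Any $x\in R^{|A|}$ is called a *flow vector*, and $(Ex)_i$ is the *deficit* of node $i$. We keep the two standing assumptions of Bertsekas, Hosein and Tseng [1].

*Assumption A.* The $f_j$ are convex and lower semicontinuous, and some flow vector $y$ satisfies $Ey=0$ and $f(y)<+\infty$.

*Assumption B.* The conjugates $g_j(\tau)=\sup_\xi\{\tau\xi-f_j(\xi)\}$ are finite for all $\tau\in R$.

We fix one such $y$. A *price vector* $p\in R^{|N|}$ determines the *tension vector* $t=E^Tp$, and the dual problem is to minimize, without constraints,

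$$q(p)=\sum_{j\in A}g_j(t_j).$$

Beyond elementary properties of convex functions, we use two textbook facts.

* **(F1)** A proper, lower semicontinuous convex function is the conjugate of its conjugate [2, Thm. 12.2].
* **(F2)** If such a function is strictly convex on its domain and its conjugate is real valued, then the conjugate is continuously differentiable [2, Thms. 26.3 and 25.5].

Define the *gap* of arc $j$ by

$$h_j(\xi,\tau)=f_j(\xi)+g_j(\tau)-\xi\tau\ \ge 0.$$

By (F1),

$$\inf_\tau h_j(\xi,\tau)=0\qquad\text{whenever } f_j(\xi)<+\infty. \tag{2}$$

The *total gap* of a flow vector $z$ and a price vector $p$ is

$$G(z,p)=\sum_{j\in A}h_j(z_j,t_j)=f(z)+q(p)-p^TEz. \tag{3}$$

In particular we have weak duality:

$$f(z)+q(p)=G(z,p)\ge0\qquad\text{if } Ez=0. \tag{4}$$

Taking $z=y$ shows that $q$ is bounded below.

For strictly convex costs, the relaxation method minimizes $q$ approximately along one coordinate at a time. The main theorem of [1], Proposition 2.4 there, says that this solves (1) provided each node is visited infinitely often. There is no bound on the time between visits, and $q$ need not attain its infimum.

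The proof in [1] (see also [3, § 5.5]) begins with a lower bound on the improvement per iteration. It bounds the flows by a cycle argument, shows that the deficit of the node being relaxed tends to zero, and extends this to all nodes by tracking the total absolute deficit. Optimality then comes from a cycle criterion, and the dual values need a further case analysis. Tseng and Bertsekas [4], [5] treat general linear constraints, but restrict the order of relaxation.

The closest later work known to us is that of Kiwiel [6], who allows an arbitrary order for a wider class of problems by means of generalized Bregman distances [7]. Bauschke and Borwein [8] study Bregman projections in arbitrary order. The usual argument in this line of work bounds the iterates and proves that successive iterates approach each other. It then shows that a limit point is feasible by following the sequence up to the first iteration that treats a constraint violated at that point. Convergence of the whole sequence comes last.

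We prove convergence first. For a suitable flow vector $z$, not yet known to be feasible, and a small $\eta>0$, the function

$$q(p)+\min\{G(z,p),\eta\}$$

cannot increase during an iteration. This forces the flows to converge to $z$, and feasibility, optimality and the absence of a duality gap follow at once. The proof needs no lower bound on the improvement, no estimate of the distance between successive flows, and no analysis of the time between visits to a node.

Several ingredients are not new. The gap $G$ is the Bregman distance written in dual variables, and Proposition 2.1 is a form of the standard sequential properties of such distances (cf. [6], [8]). Proposition 2.3 and its use for the prices are the maximum principle argument of [1], in shortened form. Trapping iterates near a limit point by means of the remaining decrease in cost is familiar from arguments of Łojasiewicz type [9]. Our contribution is the monotone function above and the proof of Proposition 2.2, which we have not seen elsewhere. Our comparison with [3]-[8] concerns the outline of the arguments and is not a line by line one. No result of [1] or [3]-[9] is used in the proofs.

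Section 2 contains the complete proof of the theorem. Section 3, which is not needed for it, applies the arc gaps to the second method of [1].

## 2. Convergence of relaxation for strictly convex arc costs.

Throughout this section each $f_j$ is also *strictly convex* on its domain. By (F2), $\nabla g_j$ exists and is continuous and nondecreasing. By (F1), $h_j(\xi,\tau)=0$ exactly when $\tau$ minimizes $\sigma\mapsto g_j(\sigma)-\xi\sigma$. Thus

$$h_j(\xi,\tau)=0\iff \xi=\nabla g_j(\tau). \tag{5}$$

The flows and deficits associated with $p$ are

$$x_j(p)=\nabla g_j(t_j),\qquad d(p)=Ex(p)=\nabla q(p).$$

Since $q$ is convex, $d_i(p)$ is nondecreasing in $p_i$, and $p$ is dual optimal if and only if $d(p)=0$.

The method starts from any $p^0$, uses a fixed $\delta\in(0,1)$, and repeats the following step.

*Relaxation iteration.* Select a node $s$ and let $\beta=d_s(p)$. If $\beta=0$, keep $p$. Otherwise lower $p_s$ (if $\beta>0$) or raise it (if $\beta<0$) to any value at which $d_s(p)$ lies between $0$ and $\delta\beta$, endpoints included.

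*Assumption C.* Each node is selected infinitely often.

The iteration can always be executed: if $d_s$ never reached $\delta\beta$, then $q$ would tend to $-\infty$ along the search direction. A run that reaches $d(p)=0$ is regarded as constant from then on.

Let $p^r$ be the price vector and $s^r$ the node selected at iteration $r$, and put $x^r=x(p^r)$. A step never carries $d_s$ past zero, so the monotonicity of $d_s$ in $p_s$ gives

$$(p_s^{r+1}-p_s^r)\,d_s(p)\le0\qquad\text{for } s=s^r \text{ and all } p \text{ on the segment } [p^r,p^{r+1}]. \tag{6}$$

Hence $q$ is nonincreasing along each of these segments. As $q$ is bounded below, $\{q(p^r)\}$ *converges*.

Three preliminary results precede the theorem. The first concerns the gap alone, the second gives convergence of the flows, and the third is needed only for the prices.

**PROPOSITION 2.1.** *Let $w$ be a flow vector and $\{p^k\}$ any sequence of price vectors such that $\{G(w,p^k)\}$ is bounded.*

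(a) *There is a flow vector $z$ such that $G(z,p^k)\to0$ along a subsequence.*

(b) *If $G(w,p^k)\to0$, then $x(p^k)\to w$.*

*Proof.* Pass to a subsequence along which each tension $t_j^k$ has a limit $\tau_j\in[-\infty,+\infty]$. Set $z_j=\nabla g_j(\tau_j)$ if $\tau_j$ is finite, and $z_j=w_j$ otherwise. We claim that

$$h_j(z_j,t_j^k)\to0\quad\text{and}\quad\nabla g_j(t_j^k)\to z_j\qquad\forall j\in A. \tag{7}$$

For finite $\tau_j$ this follows from continuity and (5). If $\tau_j=+\infty$, the convex function $\phi=h_j(w_j,\cdot)$ is bounded along a sequence tending to $+\infty$. It is therefore nonincreasing, and by (2) it tends to $0$ at $+\infty$. Consequently

$$0\ \ge\ \phi'(\tau)=\nabla g_j(\tau)-w_j\ \ge\ \phi(\tau)-\phi(\tau-1)\to0\qquad\text{as }\tau\to+\infty.$$

The case $\tau_j=-\infty$ is symmetric. This proves (7), and hence (a).

Under the hypothesis of (b) we have $h_j(w_j,\tau_j)=0$ for every finite $\tau_j$, so $z=w$ by (5). By (7), every subsequence of $\{x(p^k)\}$ thus has a further subsequence converging to $w$. QED

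**PROPOSITION 2.2.** *For any sequence generated by the relaxation method, there is a flow vector $z$ such that $G(z,p^r)\to0$ and $x^r\to z$.*

*Proof.* The sequence $G(y,p^r)=f(y)+q(p^r)$ is bounded, so Proposition 2.1(a) gives a $z$ with

$$\liminf_{r\to\infty}G(z,p^r)=0. \tag{8}$$

Let $b=Ez$. By Proposition 2.1(b), $d(p)$ is arbitrarily close to $b$ whenever $G(z,p)$ is small enough. Hence there is an $\eta>0$ such that

$$G(z,p)\le\eta\quad\Longrightarrow\quad|d_i(p)-b_i|\le|d_i(p)|\quad\forall i\in N. \tag{9}$$

Indeed, the inequality is trivial if $b_i=0$, and otherwise it holds once $|d_i(p)-b_i|\le|b_i|/2$. Define

$$V(p)=q(p)+\min\{G(z,p),\eta\}.$$

Fix $r$, write $s=s^r$ and $\Delta=p_s^{r+1}-p_s^r$, and let $p=p^r+\alpha(p^{r+1}-p^r)$ with $0\le\alpha\le1$. Since $G(z,\cdot)$ is convex, the $\alpha$ for which $G(z,p)\le\eta$ form a closed interval, possibly empty. On this interval $V$ equals $q+G(z,\cdot)$, whose derivative in $\alpha$ is, by (3),

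$$\Delta\,d_s(p)+\Delta\,\big(d_s(p)-b_s\big).$$

The first term is nonpositive by (6), and the second is no larger in absolute value by (9), so the sum is nonpositive. On the at most two remaining intervals $V$ equals $q+\eta$, which is also nonincreasing. Since $V$ is continuous, $V(p^{r+1})\le V(p^r)$.

As $V\ge q$, the sequence $\{V(p^r)\}$ is bounded below and converges. Therefore

$$\min\{G(z,p^r),\eta\}=V(p^r)-q(p^r)$$

converges, and by (8) its limit is $0$. Thus $G(z,p^r)\to0$, and $x^r\to z$ by Proposition 2.1(b). QED

For convergence of the prices, [1] requires that a step not continue beyond the first minimizer along its coordinate:

$$\text{if } s=s^r \text{ and } d_s(p^r)\ne0,\text{ then } d_s \text{ has no zero on the half-open segment } [p^r,p^{r+1}). \tag{10}$$

Since $d_s$ is continuous and nondecreasing in $p_s$, this is equivalent to condition (19) of [1].

**PROPOSITION 2.3.** *If iteration $r$ satisfies* (10), *then every optimal price vector $p^*$ satisfies*

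$$\|p^{r+1}-p^*\|_\infty\le\|p^r-p^*\|_\infty .$$

*Proof.* Let $M=\|p^r-p^*\|_\infty$ and $s=s^r$. Suppose that $p_s$ is raised; the case where it is lowered is symmetric. We must show that $p_s^{r+1}\le p_s^*+M$. If this fails, then $[p^r,p^{r+1})$ contains a point $p$ with $p_s=p_s^*+M$, and $d_s(p)<0$ by (10).

However, $p_s-p_i\ge p_s^*-p_i^*$ for all $i$. Since each $\nabla g_j$ is nondecreasing, arcs leaving $s$ carry at least as much flow at $p$ as at $p^*$, and arcs entering $s$ carry at most as much. Hence $d_s(p)\ge d_s(p^*)=0$, a contradiction. QED

The theorem of [1] now follows.

**PROPOSITION 2.4.** *Let Assumptions* A, B *and* C *hold, let each $f_j$ be strictly convex, and let $\{p^r,x^r\}$ be generated by the relaxation method. Then* (1) *has a unique optimal flow vector $x^*$, and:*

(a) $d(p^r)\to0$.

(b) $x^r\to x^*$.

(c) $q(p^r)\to-f(x^*)=\inf_pq(p)$.

(d) *If* (10) *holds at every iteration and the dual problem has an optimal solution, then $\{p^r\}$ converges to an optimal price vector.*

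*Proof.* Take $z$ from Proposition 2.2, so that $x^r\to z$ and $d(p^r)\to b=Ez$.

(a) By Assumption C, each node $i$ satisfies $|d_i(p^{r+1})|\le\delta|d_i(p^r)|$ for infinitely many $r$. Hence $|b_i|\le\delta|b_i|$, and $b=0$.

(b), (c) Since $Ez=0$, we have $f(z)+q(p^r)=G(z,p^r)\to0$. By (4), every $w$ with $Ew=0$ satisfies $f(w)\ge-q(p^r)\to f(z)$. So $z$ is optimal, and by strict convexity it is the only optimal flow vector. Again by (4), $q(p)\ge-f(z)=\lim_r q(p^r)$ for every $p$.

(d) By Proposition 2.3, $\{p^r\}$ is bounded and has a limit point $\bar p$. Part (a) gives $d(\bar p)=0$, so $\bar p$ is optimal. Proposition 2.3 with $p^*=\bar p$ shows that $\|p^r-\bar p\|_\infty$ is nonincreasing, and therefore it tends to $0$. QED

*Note.* The graph was used only in Proposition 2.3, so the proof of (a)-(c) is valid for any real matrix $E$. Also, Proposition 2.2 used only (6) and the fact that one price changes at a time. The flows therefore converge for every order of relaxation and all steps satisfying (6). Assumption C and the factor $\delta$ serve only to make the limit feasible.

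## 3. Finiteness of dual descent for mixed arc costs.

We now drop strict convexity, keep Assumptions A and B, and add the following equivalent form of Assumption D of [1].

*Assumption D.* Each $f_j$ has a subgradient at every point of its domain.

Fix $\varepsilon>0$. The method of [1, § 3] changes prices only in its *dual descent steps*. Such a step uses a node set $S$ whose quantity

$$C_\varepsilon(S,t)=\sum_{j\text{ leaving }S}g_j^-(t_j-\varepsilon)-\sum_{j\text{ entering }S}g_j^+(t_j+\varepsilon)$$

is positive, where $g_j^-$ and $g_j^+$ are the left and right derivatives. Let $u$ equal $-1$ on $S$ and $0$ elsewhere. In terms of the directional derivative of $q$, the condition $C_\varepsilon(S,t)>0$ reads

$$q'(p+\varepsilon u;u)<0. \tag{11}$$

The step then moves $p$ to a minimizer of $q$ on the ray $\{p+\lambda u\mid\lambda>0\}$. The next statement is Proposition 3.3 of [1].

**PROPOSITION 3.1.** *Under Assumptions* A, B *and* D, *and for fixed $\varepsilon>0$, only finitely many dual descent steps occur.*

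*Proof.* Suppose there are infinitely many, the $r$th going from $p^r$ to $p^{r+1}$ in the direction $u^r$. By (11) and convexity,

$$q(p^{r+1})\le q(p^r+\lambda u^r)\le q(p^r)\qquad\forall\lambda\in[0,\varepsilon]. \tag{12}$$

In particular $\{q(p^r)\}$ converges. Restrict $r$ to a subsequence along which $u^r$ is a fixed vector $u$ and each $t_j^r$ has a limit $\tau_j\in[-\infty,+\infty]$. With $v=E^Tu$, put

$$F_r(\lambda)=f(y)+q(p^r+\lambda u)=\sum_{j\in A}h_j(y_j,t_j^r+\lambda v_j).$$

By (12), $F_r$ converges on $[0,\varepsilon]$ to a constant.

If $\tau_j=+\infty$, the nonnegative convex function $h_j(y_j,\cdot)$ is bounded along $\{t_j^r\}$ and is therefore nonincreasing. It vanishes at a subgradient of $f_j$ at $y_j$, and hence at all larger arguments. So the $j$th term of $F_r$ is zero on $[0,\varepsilon]$ for large $r$. The same holds if $\tau_j=-\infty$.

The remaining terms converge to the convex functions $\lambda\mapsto h_j(y_j,\tau_j+\lambda v_j)$. Their sum is constant on $[0,\varepsilon]$, so each is affine there and their slopes add up to zero. If $v_j\ne0$, then $h_j(y_j,\cdot)$ is affine between $\tau_j$ and $\tau_j+\varepsilon v_j$, and $t_j^r+\varepsilon v_j/2$ lies strictly between these points for large $r$. The $j$th term of $F_r$ then has the same slope at $\varepsilon/2$ as its limit. This is also true if $v_j=0$.

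Hence $F_r'(\varepsilon/2)=0$ for large $r$. Since $F_r$ is convex, this contradicts (11). QED

Finite termination of that method also requires that the number of flow augmentations between descent steps be finite. That combinatorial statement is Proposition 3.4 of [1], and we do not reprove it.

## REFERENCES

[1] D. P. BERTSEKAS, P. A. HOSEIN AND P. TSENG, *Relaxation methods for network flow problems with convex arc costs*, SIAM J. Control Optim., 25 (1987), pp. 1219-1243.

[2] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton Univ. Press, Princeton, NJ, 1970.

[3] D. P. BERTSEKAS AND J. N. TSITSIKLIS, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, Englewood Cliffs, NJ, 1989.

[4] P. TSENG AND D. P. BERTSEKAS, *Relaxation methods for problems with strictly convex separable costs and linear constraints*, Math. Programming, 38 (1987), pp. 303-321.

[5] ———, *Relaxation methods for problems with strictly convex costs and linear constraints*, Math. Oper. Res., 16 (1991), pp. 462-481.

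[6] K. C. KIWIEL, *Free-steering relaxation methods for problems with strictly convex costs and linear constraints*, Math. Oper. Res., 22 (1997), pp. 326-349.

[7] L. M. BREGMAN, *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming*, USSR Comput. Math. and Math. Phys., 7 (1967), pp. 200-217.

[8] H. H. BAUSCHKE AND J. M. BORWEIN, *Legendre functions and the method of random Bregman projections*, J. Convex Anal., 4 (1997), pp. 27-67.

[9] P.-A. ABSIL, R. MAHONY AND B. ANDREWS, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531-547.
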